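\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Multi-Task Imitation Learning for Linear Systems:\\ A Short Proof via Norming Sets}
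\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{zhang2022}. The theorem bounds the tracking error of a linear controller obtained by pre-training a $k$-dimensional representation on $H$ source tasks and fine-tuning on a target task. In our proof, one least squares inequality handles both stages. It follows from scalar Chernoff bounds and a union bound over a norming set for quadratic polynomials. The argument also removes the logarithmic factor from the excess risk bound, and replaces the system-dependent factor in the sample requirements by its square root. We make explicit two conditions that the original proof uses tacitly, and show that neither can be omitted.
\end{abstract}

\begin{center}
\textbf{Keywords:} Imitation learning, representation learning, least squares, norming sets
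\end{center}

\section{Introduction}

In imitation learning (IL), a controller is fitted to demonstrations from an expert. When these are scarce, demonstrations of related tasks can be used to learn a representation of the state, so that few parameters remain to be fitted on the task of interest. For linear systems, \citet{zhang2022} quantified the gain as follows.

\begin{theorem}[main result, informal]\label{thm:informal}
If the source tasks cover the target task and each task supplies enough data, then with high probability, up to logarithmic and system-dependent factors,
\[
\text{squared tracking error}\lesssim
\frac{k\,n_x}{\text{total source samples}}+\frac{k\,n_u}{\text{target samples}},
\]
where $k$, $n_x$ and $n_u$ are the dimensions of the representation, the state and the input.
\end{theorem}

The hard part is to control the noise uniformly over all representations. The states depend on past noise, and each task has its own state covariance, so no single change of coordinates whitens them all. The original proof eliminates the task weights, which leaves random projection matrices. It bounds these with a matrix-valued self-normalized martingale inequality, a net of orthonormal frames and a perturbation bound for projections. It then passes to the target task through a monotonicity lemma for projections.

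We keep the weights $F$ alongside the representation $\Phi$. The noise term is then a \emph{quadratic polynomial} in $(F,\Phi)$. On any compact subset of $\R^d$, the maximum modulus of a quadratic polynomial is determined, up to a factor of $8$, by its values at $8^d$ fixed points. This fact follows in a few lines from Cramer's rule. Since it ignores the shape of the set, the differing covariances cost nothing. Our contributions are the following:
\begin{itemize}
\item We derive the excess risk bound by applying one inequality twice, using none of the four tools listed above. The resulting bound is sharper and needs less data (\S\ref{s:risk}).
\item We derive both closed-loop guarantees from one recursion and one exponential moment (\S\ref{s:closed}).
\item We identify two conditions left implicit in the original statement, and show that it fails without them (Remark~\ref{rem:compare}).
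\end{itemize}
Appendices~\ref{app:cov}--\ref{app:gap} contain the entire proof, which invokes no result from the works cited. Appendix~\ref{app:nec} contains the counterexamples.

\subsection{Related Work}

\noindent\textbf{Multi-task representation learning:}
\citet{du2020} and \citet{tripuraneni2021} proved bounds of this type for independent data, and \citet{zhang2022} extended the argument of the former to trajectories. The closest later work is \citet{zhang2024}, which allows nonlinear representations and mixing data, and needs fewer samples per task when there are many tasks. It treats source estimation and the misspecified target regression by separate analyses, and links them through the task diversity condition of \citet{tripuraneni2020}. Our transfer step verifies an inequality of the same kind by exhibiting explicit weights. Sharp rates for estimating the shared subspace from independent data are given by \citet{cai2026}.

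\vspace{4pt}
\noindent\textbf{Norming sets:}
Lemma~\ref{lem:norming} is not new. It combines Fekete points with the device of raising a polynomial to a power, as in \citet{bloom2012}; \citet{barvinok2014} uses a related argument for convex bodies. Union bounds over norming sets have replaced nets in kernel approximation \citep{altschuler2021} and in sketching \citep{zhangkileel2025}. We apply the lemma to the factors of a low-rank error matrix, which to our knowledge has not been done in multi-task learning.

\vspace{4pt}
\noindent\textbf{Dependent data and distribution shift:}
Our pointwise estimates are standard. We treat sample covariances through the autocovariance of a scalar projection, as do \citet{basu2015}. We treat the noise through the exponential martingale that underlies \citet{abbasi2011}. The closed-loop argument is the stability argument of \citet{pfrommer2022} and \citet{zhang2022}, written out directly for a linear system.

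\section{Problem Formulation}

The setting is that of \citet{zhang2022}.

\subsection{Multi-Task Imitation Learning}

Tasks $1,\dots,H$ are the sources, and task $H+1$ is the target. We observe $N_1$ trajectories from each source and $N_2\le N_1$ from the target. Trajectory $i$ of task $h$ consists of the pairs $(x_i^{(h)}[t],u_i^{(h)}[t])\in\R^{n_x}\times\R^{n_u}$ for $0\le t<T$. The learner first uses the source data alone to solve
\begin{equation}\label{eq:pre}
(\hat\Phi,\hat F^{(1)},\dots,\hat F^{(H)})\in
\operatorname*{argmin}_{\Phi\in\R^{k\times n_x},\;F^{(h)}\in\R^{n_u\times k}}\;
\sum_{h=1}^H\sum_{i,t}\norm{F^{(h)}\Phi x_i^{(h)}[t]-u_i^{(h)}[t]}^2,
\end{equation}
and then fits the target weights by
\begin{equation}\label{eq:fine}
\hat F^{(H+1)}\in\operatorname*{argmin}_{F\in\R^{n_u\times k}}\;
\sum_{i,t}\norm{F\hat\Phi x_i^{(H+1)}[t]-u_i^{(H+1)}[t]}^2.
\end{equation}
Both problems are assumed to be solved exactly. The learned controller is $\hat K=\hat F^{(H+1)}\hat\Phi$.

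\subsection{System and Data Assumptions}

The trajectories of task $h$ obey
\[
x[t+1]=Ax[t]+Bu[t]+w[t],\qquad u[t]=K^{(h)}x[t]+z[t],
\]
where $w[t]\sim\calN(0,\Sigma_w^{(h)})$ with $\Sigma_w^{(h)}\succ0$, and $z[t]\sim\calN(0,\sigma_z^2I)$ with $\sigma_z>0$. Each closed-loop matrix $A_h:=A+BK^{(h)}$ has spectral radius below one. Each trajectory starts in the stationary law $\calN(0,\Sigma_h)$, where
\[
\Sigma_h=A_h\Sigma_hA_h^\top+\sigma_z^2BB^\top+\Sigma_w^{(h)}\succ0.
\]
All initial states and noise vectors are mutually independent. The experts share a representation: $K^{(h)}=F_\star^{(h)}\Phi_\star$ for all $h$, where $\Phi_\star\in\R^{k\times n_x}$ and $2k\le n_x$.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $[H]=\{1,\dots,H\}$. The symbol $\lesssim$ hides a universal constant, and $C_0:=2^{15}$. Let
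\[
\calJ(A_h):=\sum_{s\ge0}\norm{A_h^s},\qquad
\kappa(\Sigma_h):=\frac{\lambda_{\max}(\Sigma_h)}{\lambda_{\min}(\Sigma_h)},\qquad
\tau_h:=\calJ(A_h)\sqrt{\kappa(\Sigma_h)}\ge1.
\]
The matrices $\bF_\star,\hat\bF\in\R^{Hn_u\times k}$ are the vertical stacks of the true and the learned source weights.

\section{Sample Complexity of Multi-Task Imitation Learning}

Two quantities measure how well the sources cover the target. One concerns the states and the other the weights.

\begin{definition}[covariance coverage \citep{du2020}]\label{def:c}
Let $c>0$ be the largest number such that $\Sigma_h\succeq c\,\Sigma_{H+1}$ for all $h\in[H]$.
\end{definition}

\begin{assumption}[diverse source controllers \citep{zhang2022}]\label{as:div}
The matrix $W:=F_\star^{(H+1)}\bF_\star^\dagger$, where $\dagger$ denotes the pseudo-inverse, satisfies $\norm{W}^2\lesssim1/H$ and $W\bF_\star=F_\star^{(H+1)}$.
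\end{assumption}

\subsection{Excess Risk Bound: One Inequality for Both Stages}\label{s:risk}

The excess risk is the prediction error along a fresh trajectory $x_\star$ of the target expert. By stationarity,
\[
\ER:=\frac1{2T}\,\Ex_{x_\star}\sum_{t=0}^{T-1}\norm{(\hat K-K^{(H+1)})x_\star[t]}^2
=\frac12\norm{(\hat K-K^{(H+1)})\Sigma_{H+1}^{1/2}}_F^2 .
\]

\begin{theorem}[target task excess risk bound]\label{thm:risk}
Let Assumption~\ref{as:div} hold, let $\delta\in(0,1)$, and suppose that
\[
N_1T\ge C_0\max_{h\in[H]}\tau_h\,\bigl(n_x+\log(H/\delta)\bigr),\qquad
N_2T\ge C_0\,\tau_{H+1}\bigl(2k+\log(1/\delta)\bigr).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\ER\lesssim\sigma_z^2\left(\frac{kn_x+kn_uH+\log(1/\delta)}{cN_1TH}+\frac{kn_u+\log(1/\delta)}{N_2T}\right).
\end{equation}
In particular, if $N_2\lesssim cN_1$, then
\begin{equation}\label{eq:short}
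\ER\lesssim\sigma_z^2\left(\frac{kn_x}{cN_1TH}+\frac{kn_u+\log(1/\delta)}{N_2T}\right).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:data}, shows that a low-rank least squares estimate is nearly as accurate as any feasible competitor. For pre-training the competitor is the truth. For fine-tuning it is $W\hat\bF$, which combines the learned source weights in the way that the true target weights combine the true ones.

\begin{remark}[comparison with the original statement]\label{rem:compare}
Theorem~3.1 of \citet{zhang2022} is \eqref{eq:short} with the first term multiplied by $\log(N_1T\bar\lambda/\underline\lambda)$, where $\bar\lambda$ and $\underline\lambda$ are the extreme eigenvalues among $\Sigma_1,\dots,\Sigma_H$. Its sample requirements have $\tau_h^2$ in place of $\tau_h$. Theorem~\ref{thm:risk} is stronger in both respects.

Two of our conditions are absent from that statement, but are used in its proof (in the lemma on target controller concentration).
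\begin{enumerate}
\item The proof takes $\bF_\star^\dagger\bF_\star=I_k$. This implies our condition $W\bF_\star=F_\star^{(H+1)}$, which is the range condition of \citet{zhang2024}.
\item The proof arrives at \eqref{eq:general}, with the extra logarithm, and its last line absorbs $(kn_uH+\log(1/\delta))/(cN_1TH)$ into the target term. This uses $N_2\lesssim cN_1$, a hypothesis that \citet{du2020} state explicitly. It is automatic when $c$ is bounded below by a constant, and \eqref{eq:general} does not need it.
\end{enumerate}
Appendix~\ref{app:nec} shows that the original bound, with universal constants, is false if either condition is omitted.
\end{remark}

\subsection{Closed-Loop Guarantees: From Risk to Tracking Error}\label{s:closed}

Fix $\hat K$. Draw a fresh initial state and fresh noise for the target task, and use them to drive both closed loops:
\[
x_\star[t+1]=A_{H+1}x_\star[t]+Bz[t]+w[t],\qquad
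\hat x[t+1]=(A+B\hat K)\hat x[t]+Bz[t]+w[t],
\]
with $\hat x[0]=x_\star[0]\sim\calN(0,\Sigma_{H+1})$.

\begin{theorem}[target task tracking error bound]\label{thm:track}
Let $G:=\calJ(A_{H+1})\norm{B}$, and suppose that $8G^2\,\ER\le\lambda_{\min}(\Sigma_{H+1})$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:track}
\max_{1\le t\le T}\norm{\hat x[t]-x_\star[t]}^2\le32\,G^2\log(2T/\delta')\,\ER.
\end{equation}
Moreover, if a cost $\ell$ is $L$-Lipschitz for the metric $\max_{1\le t\le T}\norm{x[t]-y[t]}$ on trajectories, then
\begin{equation}\label{eq:cost}
\bigl|\Ex\,\ell(\hat x)-\Ex\,\ell(x_\star)\bigr|\le LG\sqrt{32\log(2T)\,\ER}.
\end{equation}
\end{theorem}

This is Theorem~3.2 of \citet{zhang2022}; we write $2T$ for $T$ inside the logarithms to include the case $T=1$. The proof is in Appendix~\ref{app:gap}.

To combine the two theorems, let $\mathcal R$ be the bound in \eqref{eq:general}, or in \eqref{eq:short} when it applies, including the constant. Once the samples are large enough that $8G^2\mathcal R\le\lambda_{\min}(\Sigma_{H+1})$, a union bound gives
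\[
\max_{1\le t\le T}\norm{\hat x[t]-x_\star[t]}^2\le32\,G^2\log(2T/\delta')\,\mathcal R
\]
with probability at least $1-\delta-\delta'$. Since $N_2\le N_1$, this is Theorem~\ref{thm:informal}, with $G$, $\sigma_z$ and $c$ as the system-dependent factors.

\section{Conclusion and Future Work}

The guarantees for multi-task IL on linear systems reduce to scalar Gaussian estimates and a count of monomials. The source covariances affect the final rate only through $c$, because the size of a norming set depends only on the number of parameters. The proof of Lemma~\ref{lem:norming} adapts to any fixed degree, so the approach may extend to representations that depend polynomially on their parameters. Another question is whether an equally short argument can reach the smaller per-task sample requirement of \citet{zhang2024}.

\clearpage
\appendix

\section{Norming sets and covariance concentration}\label{app:cov}

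Both union bounds in the proof rest on the following known fact \citep{bloom2012,altschuler2021}.

\begin{lemma}[norming set]\label{lem:norming}
Every nonempty compact set $\Theta\subset\R^d$, $d\ge1$, has a subset $\Theta_0$ of at most $8^d$ points such that
\[
\max_{\Theta}|P|\le8\max_{\Theta_0}|P|\qquad\text{for every polynomial $P$ of degree at most $2$.}
\]
\end{lemma}

\begin{proof}
Restrict the polynomials of degree at most $2d$ to $\Theta$, and let $f=(f_1,\dots,f_m)$ be a basis of the resulting space. Then $m\le\binom{3d}{d}\le8^d$, and the vectors $f(\theta)$, $\theta\in\Theta$, span $\R^m$. Choose $\Theta_0=\{\theta_1,\dots,\theta_m\}\subset\Theta$ to maximize $|\det[f(\theta_1),\dots,f(\theta_m)]|$. By Cramer's rule and maximality, for each $\theta\in\Theta$ we have $f(\theta)=\sum_ja_jf(\theta_j)$ with all $|a_j|\le1$. On $\Theta$, the power $P^d$ is a linear combination of $f_1,\dots,f_m$, so
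\[
|P(\theta)|^d=\Bigl|\sum_ja_jP(\theta_j)^d\Bigr|\le8^d\max_j|P(\theta_j)|^d.\qedhere
\]
\end{proof}

\begin{lemma}[covariance concentration]\label{lem:cov}
Take $N$ trajectories of task $h$, put $n=NT$, and fix a subspace $V\subset\R^{n_x}$ of dimension $p\ge1$. With probability at least $1-2\cdot8^pe^{-n/(4096\tau_h)}$,
\[
\frac n2\,v^\top\Sigma_hv\le\sum_{i,t}\bigl(v^\top x_i^{(h)}[t]\bigr)^2\le\frac{3n}2\,v^\top\Sigma_hv\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
Let $\Theta=\{v\in V:v^\top\Sigma_hv=1\}$ and $P(v)=\sum_{i,t}(v^\top x_i^{(h)}[t])^2-n$. Fix $v\in\Theta$. The $n$ variables $v^\top x_i^{(h)}[t]$ are jointly Gaussian with mean zero and variance one. Their covariance is zero across trajectories, and at lag $l\ge0$ within a trajectory it has absolute value
\[
|v^\top A_h^l\Sigma_hv|\le\norm{v}\,\norm{A_h^l}\,\norm{\Sigma_hv}\le\norm{A_h^l}\sqrt{\kappa(\Sigma_h)}.
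\]
The covariance matrix thus has absolute row sums at most $2\tau_h$, so its eigenvalues $\lambda_j$ lie in $[0,2\tau_h]$ and sum to $n$. Hence $P(v)$ is distributed as $\sum_j\lambda_j(g_j^2-1)$ with independent standard normal $g_j$, and $\sum_j\lambda_j^2\le2\tau_hn$.

For $|s|\le1/4$ we have $\Ex e^{s(g_j^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Therefore $\Ex e^{sP(v)}\le e^{4s^2\tau_hn}$ for $|s|\le1/(8\tau_h)$. Markov's inequality with $s=\pm1/(128\tau_h)$ gives
\[
\Prob\bigl(|P(v)|>n/16\bigr)\le2e^{-n/(4096\tau_h)}.
\]
Apply Lemma~\ref{lem:norming} to $\Theta\subset V\cong\R^p$ and take a union bound over $\Theta_0$. With the stated probability $\max_\Theta|P|\le n/2$, and the claim follows by scaling.
\end{proof}

\section{Data guarantees}\label{app:data}

We treat both training stages at once. Let $\calI$ be a set of $q$ tasks, each with $n=NT$ samples. For a vertical stack $\Delta\in\R^{qn_u\times n_x}$ of blocks $\Delta_h\in\R^{n_u\times n_x}$, $h\in\calI$, define
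\[
\norm{\Delta}_\calI^2:=\sum_{h\in\calI}\norm{\Delta_h\Sigma_h^{1/2}}_F^2,\quad
Q(\Delta):=\sum_{h,i,t}\norm{\Delta_hx_i^{(h)}[t]}^2,\quad
S(\Delta):=\sum_{h,i,t}\bigl\langle z_i^{(h)}[t],\Delta_hx_i^{(h)}[t]\bigr\rangle.
\]
Up to a term independent of $\Delta$, the total squared loss of the controllers $K^{(h)}+\Delta_h$ is
\[
\calL(\Delta):=Q(\Delta)-2S(\Delta).
\]

\begin{proposition}[low-rank least squares]\label{prop:ls}
Fix a subspace $V\subset\R^{n_x}$ of dimension $p$ and an integer $1\le r\le p$. Let $\calD$ be the set of stacks of rank at most $r$ with rows in $V$, and let $d:=r(p+qn_u)$. Suppose that $\delta\in(0,1)$ and $n\ge C_0\max_{h\in\calI}\tau_h\,(p+\log(q/\delta))$. Then, with probability at least $1-\delta/2$, all $\Delta,\Delta'\in\calD$ with $\calL(\Delta)\le\calL(\Delta')$ satisfy
\[
\norm{\Delta}_\calI^2\le7\norm{\Delta'}_\calI^2+C_0\sigma_z^2\,\frac{d+\log(1/\delta)}n.
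\]
\end{proposition}

\begin{proof}
\emph{The quadratic term.} Let $\calE$ be the event that the conclusion of Lemma~\ref{lem:cov} holds for every $h\in\calI$. Since $\log8^{p+1}\le5p$, the condition on $n$ gives $\Prob(\calE)\ge1-\delta/4$. On $\calE$, summing over the rows of $\Delta$ yields
\begin{equation}\label{eq:Q}
\frac n2\norm{\Delta}_\calI^2\le Q(\Delta)\le\frac{3n}2\norm{\Delta}_\calI^2\qquad\text{for all }\Delta\in\calD.
\end{equation}

\emph{The noise term.} Fix $\Delta\in\calD$ with $\norm{\Delta}_\calI\le1$. Order the samples by task, then trajectory, then time. Each $z_i^{(h)}[t]$ is independent of the collection formed by $x_i^{(h)}[t]$ and all earlier samples. Integrating out the $z$'s from last to first therefore gives
\[
\Ex\exp\bigl(sS(\Delta)-s^2\sigma_z^2Q(\Delta)/2\bigr)=1\qquad\text{for all }s\in\R.
\]
On $\calE$ we have $Q(\Delta)\le3n/2$. For $b>0$, Markov's inequality with $s=\pm2b/(3n\sigma_z^2)$ gives
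\begin{equation}\label{eq:point}
\Prob\bigl(\calE\cap\{|S(\Delta)|>b\}\bigr)\le2e^{-b^2/(3n\sigma_z^2)}.
\end{equation}

Every $\Delta\in\calD$ factors as $F\Phi$, where $F\in\R^{qn_u\times r}$ and $\Phi$ has $r$ orthonormal rows in $V$. Let $\Theta$ be the set of such pairs $(F,\Phi)$ with $\norm{F\Phi}_\calI\le1$. It is a nonrandom subset of the $d$-dimensional space $\R^{qn_u\times r}\times V^r$. It is compact because $\norm{F}_F=\norm{F\Phi}_F$ and each $\Sigma_h\succ0$. For every realization of the data, $(F,\Phi)\mapsto S(F\Phi)$ is a quadratic polynomial.

Take $\Theta_0$ from Lemma~\ref{lem:norming}, and apply \eqref{eq:point} at each of its points with $b^2=3n\sigma_z^2\log(8^{d+1}/\delta)$. The failure probabilities sum to at most $\delta/4$. Thus, with probability at least $1-\delta/2$, the event $\calE$ occurs and $|S(F\Phi)|\le8b$ on all of $\Theta$. By scaling,
\begin{equation}\label{eq:S}
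2|S(\Delta)|\le16b\norm{\Delta}_\calI\le\frac n4\norm{\Delta}_\calI^2+\frac{256b^2}n\qquad\text{for all }\Delta\in\calD.
\end{equation}

\emph{Comparison.} By \eqref{eq:Q} and \eqref{eq:S},
\[
\frac n4\norm{\Delta}_\calI^2-\frac{256b^2}n\le\calL(\Delta)\le\calL(\Delta')\le\frac{7n}4\norm{\Delta'}_\calI^2+\frac{256b^2}n.
\]
Hence $\norm{\Delta}_\calI^2\le7\norm{\Delta'}_\calI^2+2048b^2/n^2$, and the claim follows from $\log8^{d+1}\le5d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Pre-training.} The stack $\hat\Delta:=\hat\bF\hat\Phi-\bF_\star\Phi_\star$ has rank at most $2k$, and $\calL(\hat\Delta)\le\calL(0)$ by \eqref{eq:pre}. Apply Proposition~\ref{prop:ls} with $\calI=[H]$, $V=\R^{n_x}$ and $r=2k$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:source}
\norm{\hat\Delta}_{[H]}^2\le C_0\sigma_z^2\,\frac{2k(n_x+Hn_u)+\log(1/\delta)}{N_1T}.
\end{equation}

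\emph{Transfer.} The weights $W\hat\bF$ are feasible in \eqref{eq:fine}. Since $W\bF_\star=F_\star^{(H+1)}$, their controller error is $W\hat\bF\hat\Phi-K^{(H+1)}=W\hat\Delta$. By Assumption~\ref{as:div} and Definition~\ref{def:c},
\begin{equation}\label{eq:transfer}
\norm{W\hat\Delta\,\Sigma_{H+1}^{1/2}}_F^2\le\norm{W}^2\sum_{h=1}^H\norm{\hat\Delta_h\Sigma_{H+1}^{1/2}}_F^2\lesssim\frac1{cH}\norm{\hat\Delta}_{[H]}^2.
\end{equation}

\emph{Fine-tuning.} Condition on the source data, which are independent of the target data. Let $V$ be a $2k$-dimensional subspace containing the rows of $\hat\Phi$ and $\Phi_\star$. Apply Proposition~\ref{prop:ls} with $\calI=\{H+1\}$ and $r=\min\{n_u,2k\}$, so that $d=r(2k+n_u)\le4kn_u$. Both $\hat K-K^{(H+1)}$ and $W\hat\Delta$ lie in $\calD$, and $\calL(\hat K-K^{(H+1)})\le\calL(W\hat\Delta)$ by \eqref{eq:fine}. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:target}
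2\,\ER\le7\norm{W\hat\Delta\,\Sigma_{H+1}^{1/2}}_F^2+C_0\sigma_z^2\,\frac{4kn_u+\log(1/\delta)}{N_2T}.
\end{equation}
Together, \eqref{eq:source}, \eqref{eq:transfer} and \eqref{eq:target} give \eqref{eq:general} with probability at least $1-\delta$. If $N_2\lesssim cN_1$, then $(kn_uH+\log(1/\delta))/(cN_1TH)\lesssim(kn_u+\log(1/\delta))/(N_2T)$, which gives \eqref{eq:short}.
\end{proof}

\section{Bounding the imitation gap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Write $D=\hat K-K^{(H+1)}$ and $e[t]=\hat x[t]-x_\star[t]$. We may assume $\ER>0$, since otherwise $D=0$ and $e=0$. Let
\[
M=\max_{1\le t\le T}\norm{e[t]},\qquad Y=\max_{0\le t<T}\norm{Dx_\star[t]}.
\]
We have $e[0]=0$ and $e[t+1]=A_{H+1}e[t]+BD(x_\star[t]+e[t])$. Unrolling this recursion gives $M\le G(Y+\norm{D}M)$. Since $\norm{D}^2\le2\,\ER/\lambda_{\min}(\Sigma_{H+1})$, the hypothesis gives $G\norm{D}\le1/2$. Hence $M\le2GY$.

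For each $t$, the variable $\norm{Dx_\star[t]}^2/(2\,\ER)$ is a nonnegative Gaussian quadratic form with mean one. It is therefore a convex combination of squares of standard normal variables. Since $\Ex e^{g^2/4}=\sqrt2$ for a standard normal $g$, convexity of the exponential gives
\[
\Ex\exp\Bigl(\frac{Y^2}{8\,\ER}\Bigr)\le\sum_{t=0}^{T-1}\Ex\exp\Bigl(\frac{\norm{Dx_\star[t]}^2}{8\,\ER}\Bigr)\le2T.
\]
By Markov's inequality, $Y^2\le8\,\ER\log(2T/\delta')$ with probability at least $1-\delta'$, which proves \eqref{eq:track}. By Jensen's inequality, $\Ex Y^2\le8\,\ER\log(2T)$. Then $|\Ex\,\ell(\hat x)-\Ex\,\ell(x_\star)|\le L\,\Ex M\le2LG\sqrt{\Ex Y^2}$ proves \eqref{eq:cost}.
\end{proof}

\section{The conditions in Remark~\ref{rem:compare} cannot be omitted}\label{app:nec}

This appendix plays no part in the proofs above. Take $n_x=2$, $k=n_u=T=\sigma_z=1$, $A=0$, $B=0$, $N_1=N_2=H$ and $\delta=1/8$. Let $\Sigma_w^{(h)}=I$ for the sources and $\Sigma_w^{(H+1)}=HI$. Then $c=1/H$ and every $\tau_h=1$. For large $H$ the sample requirements hold, and the original bound would give $\ER\lesssim(\log H)/H$ with probability at least $7/8$.

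Let $\Prob_0$ be the law of the source data when all source controllers are zero. The row space of $\hat\Phi$ has dimension at most one, so its squared distance from one of the coordinate vectors $e_1,e_2$ is at least $1/2$. Fix $j$ such that this event for $e_j$, call it $\mathcal B$, has $\Prob_0(\mathcal B)\ge1/2$. Put $\Phi_\star=e_j^\top$ and $F_\star^{(H+1)}=a$, where $a^2=H^{-3/2}/2$. On $\mathcal B$, every choice of target weights has
\[
\ER\ge\frac{Ha^2}4=\frac1{8\sqrt H}.
\]
So the original bound fails for large $H$ whenever the source weights give $\mathcal B$ probability at least $1/4$.

\emph{Omitting $W\bF_\star=F_\star^{(H+1)}$.} Take $\bF_\star=0$. Then $W=0$, and $\mathcal B$ has probability at least $1/2$. Here $a$ may also be taken arbitrarily large, so the bound still fails if $\Sigma_w^{(H+1)}$ is changed to $I$, in which case $N_2=cN_1$.

\emph{Omitting $N_2\lesssim cN_1$.} Take $F_\star^{(h)}=\epsilon_ha$ with signs $\epsilon_h=\pm1$. Then $\bF_\star$ has full column rank and $\norm{W}^2=1/H$, so Assumption~\ref{as:div} holds. This is the weak-signal regime of subspace estimation discussed by \citet{cai2026}, and we use the standard second moment method \citep{ingster2003}.

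Let $\Prob_1$ be the law of the source data averaged over independent uniform signs. For one task, let $\xi\in\R^H$ collect the $j$th coordinates of the states, and let $u\in\R^H$ collect the inputs. Under $\Prob_0$ these are independent standard normal vectors. The likelihood ratio for the sign $\epsilon$ is $\Lambda_\epsilon=\exp(\epsilon a\langle u,\xi\rangle-a^2\norm{\xi}^2/2)$, and
\[
\Ex_0[\Lambda_\epsilon\Lambda_{\epsilon'}]=\Ex_0\,e^{\epsilon\epsilon'a^2\norm{\xi}^2}=(1-2\epsilon\epsilon'a^2)^{-H/2}=e^{\epsilon\epsilon'Ha^2+O(Ha^4)}.
\]
Averaging over the signs and multiplying over the tasks gives, for large $H$,
\[
\Ex_0\Bigl(\frac{d\Prob_1}{d\Prob_0}\Bigr)^2=\cosh(Ha^2)^H\,e^{O(H^2a^4)}\le e^{1/8+O(1/H)}\le\frac54.
\]
By the Cauchy--Schwarz inequality, the total variation distance between $\Prob_0$ and $\Prob_1$ is at most $\frac12\sqrt{5/4-1}=1/4$. Hence $\Prob_1(\mathcal B)\ge1/4$, and some fixed choice of signs gives $\mathcal B$ probability at least $1/4$.

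\end{document}
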